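\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sl}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\begin{document}

\title{Strong Duality of Nonconvex Optimization Problems\\
with Gauge and Positively Homogeneous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yamanaka and Yamashita proved strong duality for problems built from gauge and linear
functions, under the Slater condition and sign conditions that make the problem convex.
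We remove the sign conditions, admit nonlinear equality constraints, and allow the gauges
to be replaced by nonconvex semialgebraic positively homogeneous functions.
We give an explicit condition on the dual feasible set which, for almost every cost
vector, is necessary and sufficient for the duality gap to vanish at all right-hand sides.
No constraint qualification is imposed on these right-hand sides.
For a problem with $m$ gauges, it is enough to test $m$ of them.
We also recover primal solutions from Karush-Kuhn-Tucker points of the dual.
Finally, for gauges, we characterize strong duality for all cost vectors by a rank
condition under a definiteness assumption, and show that the cases left out are NP-hard.
\end{abstract}

\section{Introduction}

We study the \emph{positively homogeneous optimization} (PHO) problem of~\cite{YY1,YY2}:
\begin{equation}\label{P}
\begin{array}{rl}
\min & c^Tx+d^T\Psi(x)\\
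\mathrm{s.t.} & Ax+B\Psi(x)=b,\\
 & Hx+K\Psi(x)\le p,\\
 & x\in\dom\Psi .
\end{array}\tag{P}
\end{equation}
Here $x\in\R^n$ consists of blocks $x_i\in\R^{n_i}$, $i=1,\dots,m$, the right-hand sides
are $b\in\R^k$ and $p\in\R^\ell$, and $\Psi(x):=(\psi_1(x_1),\dots,\psi_m(x_m))$.
Each $\psi_i\colon\R^{n_i}\to[0,\infty]$ is positively homogeneous with $\psi_i(0)=0$.
Such a function is called a \emph{gauge} if it is convex. With the polar functions
$\psi_i^\circ(\gamma):=\sup\{\gamma^Tz\mid\psi_i(z)\le1\}$, collected in $\Psi^\circ$,
Yamanaka and Yamashita~\cite{YY1} introduced the dual problem
\begin{equation}\label{D}
\begin{array}{rl}
\max & b^Tu-p^Tv\\
\mathrm{s.t.} & \Psi^\circ(A^Tu-H^Tv-c)+B^Tu-K^Tv\le d,\\
 & v\ge0,
\end{array}\tag{D}
\end{equation}
and proved weak duality. This pair extends Mangasarian's duality for absolute value
programs~\cite{Ma}. It differs from the gauge duality of~\cite{ABD,Fr,FMP}.

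Strong duality was obtained in~\cite[Theorem~3]{YY2}. That theorem assumes that all
$\psi_i$ are gauges, that
\begin{equation}\label{sign}
d\ge0,\qquad B=0,\qquad K\ge0,
\end{equation}
and that the Slater condition holds. Problem~\eqref{P} is then convex. Thus the theorem
does not cover absolute value equations, reverse norm constraints, differences of norms or
quasi-norms, although \eqref{D} is available for all of them.

For other nonconvex problems, several conditions for a zero gap are known.
Burer and Ye~\cite{BY} gave a sufficient condition for diagonal quadratically constrained
quadratic programs (QCQPs). It involves only the dual feasible set, and so does not depend
on the right-hand side. Kojima, Kim and Arima~\cite{KKA} gave sufficient conditions for
separable QCQPs. Wang and K{\i}l{\i}n\c{c}-Karzan~\cite{WK} characterized, under a facial
exposedness assumption, when the semidefinite relaxation of a given QCQP yields the convex
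hull of its epigraph. Chandrasekaran et al.~\cite{CDRS} showed that, on a compact domain,
a continuous selection of optimizers of the Lagrangian makes the convex relaxation exact
for all right-hand sides. In general, a zero gap at all right-hand sides amounts to
closedness and convexity of the optimal value function. We are not aware of an earlier
necessary and sufficient test for this property of~\eqref{P}.

In this paper, we give such a test. We call a dual feasible point \emph{regular} if, roughly,
complementary slackness at that point forces the convex relaxation of~\eqref{P} to be exact.
Regularity of all dual feasible points is a sufficient condition of the kind used
in~\cite{BY}, and it is automatic in the setting of~\cite[Theorem~3]{YY2}.
Our main result, Theorem~\ref{main}, states that for almost every~$c$ this condition is
also \emph{necessary} for a zero gap at all $(b,p)$. It applies to gauges with coefficients
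of any sign, and to nonconvex semialgebraic functions~$\psi_i$. For gauges, it shows that
the gap vanishes everywhere as soon as it vanishes at the $m$ columns of
$\binom{B}{K}$. We further determine, under a definiteness assumption, the weakest
condition that can replace~\eqref{sign} if strong duality is required for every dual
feasible cost vector (Theorem~\ref{all}).

Section~\ref{sec:pre} collects properties of the convex relaxation.
Section~\ref{sec:main} contains the main theorem and primal recovery.
Section~\ref{sec:all} treats all cost vectors at once and discusses complexity, and
Section~\ref{sec:con} lists remaining questions.

Our notation is as follows. We write $\inte$, $\ri$ and $\cone$ for the interior, the
relative interior and the generated convex cone, and $(x,y)$ for a stacked column vector.
The $i$-th columns of $B$ and $K$ are $B_i$ and $K_i$. A \emph{null set} is a set of
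Lebesgue measure zero. A function is \emph{semialgebraic} if its epigraph is a finite union
of sets defined by finitely many polynomial equations and inequalities.
An infeasible minimization problem has value $+\infty$. Hence a zero gap includes the
statement that \eqref{P} is feasible whenever \eqref{D} has a finite value.

\section{Positively homogeneous optimization problems and their relaxation}\label{sec:pre}

Let $g_i:=\psi_i^{\circ\circ}$ and $\G(x):=(g_1(x_1),\dots,g_m(x_m))$. Then $g_i$ is a lower
semicontinuous gauge with $g_i\le\psi_i$ and $g_i^\circ=\psi_i^\circ$, and $g_i=\psi_i$ if
$\psi_i$ is a lower semicontinuous gauge~\cite[Theorem~15.1]{Ro}.
The convex relaxation of~\eqref{P} is
\begin{equation}\label{Rel}
\begin{array}{rl}
\min & c^Tx+d^Ty\\
\mathrm{s.t.} & Ax+By=b,\quad Hx+Ky\le p,\quad \G(x)\le y .
\end{array}\tag{R}
\end{equation}
It appears in~\cite[Proposition~1]{YY2} as the dual of~\eqref{D}. We say that $x$ is optimal
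for~\eqref{Rel} if $(x,y)$ is optimal for some~$y$.

The data $A,B,H,K,d,\Psi$ are fixed, while $c$ and $q:=(b,p)$ vary. We denote the three
optimal values by $V_P(q)$, $V_R(q)$ and $V_D(q)$, suppressing~$c$. Let $Z$ be the convex
set of all $c$ for which \eqref{D} is feasible. We call $q$ a \emph{Slater right-hand side}
if there are $x\in\ri\dom\G$ and $y>\G(x)$ with $Ax+By=b$ and $Hx+Ky<p$.
By~\cite[Theorem~6.6 and Lemma~7.3]{Ro}, this means exactly that $q\in\ri\dom V_R$.
For lower semicontinuous gauges satisfying~\eqref{sign}, it is the Slater condition
for~\eqref{P}.

It is convenient to treat the objective and the constraints together. Put
\[
\bar A:=\begin{bmatrix}A\\H\end{bmatrix},\qquad
\bar a_i:=(B_i,K_i),\qquad a_i:=(d_i,\bar a_i),
\]
and define two polyhedral cones in $\R\times\R^k\times\R^\ell$ by
\[
\Sl:=\R_+\times\{0\}\times\R^\ell_+,\qquad \C:=\Sl+\cone\{a_1,\dots,a_m\}.
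\]
Condition~\eqref{sign} says that $a_i\in\Sl$ for all~$i$. On $\dom\Psi$ and $\dom\G$,
respectively, let
\[
F_P(x):=(c^Tx,\bar Ax)+\sum_i\psi_i(x_i)a_i,\qquad
F_R(x):=(c^Tx,\bar Ax)+\sum_i g_i(x_i)a_i .
\]
A point $x$ is feasible for~\eqref{P} with objective value at most $\zeta$ if and only if
$(\zeta,q)\in F_P(x)+\Sl$. It extends to a feasible point of~\eqref{Rel} with value at most
$\zeta$ if and only if $(\zeta,q)\in F_R(x)+\C$. The same description is used for QCQPs
in~\cite[Lemma~1]{WK}. We set
\[
\Gamma_P:=F_P(\dom\Psi)+\Sl,\qquad \Gamma_R:=F_R(\dom\G)+\C .
\]
The set $\Gamma_R$ is a convex cone, and $F_P(x)+\Sl\subseteq F_R(x)+\C$ for $x\in\dom\Psi$.

With a pair $(u,v)$ we associate
\[
w:=(u,-v),\qquad \alpha:=\bar A^Tw-c,\qquad \beta_i:=d_i-\bar a_i^Tw,\qquad
\Lambda(\zeta,q):=\zeta-w^Tq .
\]
Problem~\eqref{D} maximizes $w^Tq$ subject to $v\ge0$ and
$\psi_i^\circ(\alpha_i)\le\beta_i$, where $\alpha_i$ is the $i$-th block of~$\alpha$.
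The functional $\Lambda$ is nonnegative on $\Sl$ if and only if $v\ge0$, and
\begin{equation}\label{Lam}
\Lambda(a_i)=\beta_i,\qquad
\Lambda(F_R(x))=\sum_i\bigl(\beta_ig_i(x_i)-\alpha_i^Tx_i\bigr).
\end{equation}
The first lemma is standard convex duality in this notation.

\begin{lem}\label{dual}
A pair $(u,v)$ is feasible for~\eqref{D} if and only if $\Lambda\ge0$ on $\Gamma_R$.
In particular, $V_D\le V_R\le V_P$. If $q$ is a Slater right-hand side and
$V_R(q)>-\infty$, then \eqref{D} has an optimal solution and $V_D(q)=V_R(q)$.
\end{lem}

\begin{proof}
Since $\psi_i^\circ=g_i^\circ$, the inequality $\psi_i^\circ(\alpha_i)\le\beta_i$ holds if
and only if $\beta_i\ge0$ and $\alpha_i^Tz\le\beta_ig_i(z)$ for all $z\in\dom g_i$.
Together with~\eqref{Lam} and $F_R(0)=0$, this proves the first claim. In other words, the
dual feasible vectors $w$ are exactly the linear minorants of~$V_R$.

The function $V_R$ is convex and positively homogeneous. If it is finite at
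$q\in\ri\dom V_R$, then it is proper and has a subgradient $w$
at~$q$~\cite[Theorems~7.2 and~23.4]{Ro}. The subgradient inequality at the points $tq$,
$t>0$, gives $w^Tq=V_R(q)$. Hence $w$ is a linear minorant of $V_R$, and it solves~\eqref{D}.
\end{proof}

To treat all right-hand sides, we need a continuity assumption. Like
\cite[Assumption~2]{YY2}, it allows infinite values only in blocks that satisfy the sign
conditions.

\begin{asm}\label{cont}
Every index $i$ satisfies one of the following:
\begin{itemize}
\item[(a)] $\psi_i$ is real-valued and continuous;
\item[(b)] $\psi_i$ is lower semicontinuous, $a_i\in\Sl$ and $-a_i\notin\C$.
\end{itemize}
\end{asm}

By~\eqref{Lam}, we have $-a_i\notin\C$ whenever some $(u,v)$ has $v\ge0$, $\beta\ge0$ and
$\beta_i>0$. So, if $Z\ne\emptyset$, the indicator function of any closed cone is admitted
with $a_i=(1,0,0)$.

\begin{lem}\label{closed}
Suppose that Assumption~\ref{cont} holds and $c\in\inte Z$. Then $V_P$ and $V_R$ are lower
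semicontinuous, each of \eqref{P} and \eqref{Rel} has an optimal solution whenever it is
feasible, and $V_R(q)=V_D(q)$ for all~$q$.
\end{lem}

\begin{proof}
Choose $\varepsilon>0$ such that $c\pm\varepsilon e_j\in Z$ for all coordinate vectors
$e_j$, and let $w_j^\pm$ be dual feasible for these costs. If $(\zeta,q)\in F_R(x)+\C$,
then weak duality for these costs gives
\begin{equation}\label{bound}
\zeta\pm\varepsilon e_j^Tx\ge q^Tw_j^\pm,\qquad j=1,\dots,n .
\end{equation}

We show that $\Gamma_P$ is closed. Let $\xi^\nu\in F_P(x^\nu)+\Sl$ and $\xi^\nu\to\xi$.
By~\eqref{bound}, the sequence $x^\nu$ is bounded, and we may assume $x^\nu\to x$.
In case~(a) we have $\psi_i(x_i^\nu)\to\psi_i(x_i)$. In case~(b) we use
\[
\xi^\nu-(c^Tx^\nu,\bar Ax^\nu)-\psi_i(x_i^\nu)a_i\in\C .
\]
If $\psi_i(x_i^\nu)$ were unbounded, division by it would give $-a_i\in\C$ in the limit.
So we may assume $\psi_i(x_i^\nu)\to t_i<\infty$. Lower semicontinuity gives
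$t_i\ge\psi_i(x_i)$, and thus $(t_i-\psi_i(x_i))a_i\in\Sl$. It follows that
$x\in\dom\Psi$ and $\xi\in F_P(x)+\Sl$.

The same argument, with $g_i$ and $\C$ in place of $\psi_i$ and $\Sl$, shows that
$\Gamma_R$ is closed; in case~(a), $g_i$ is real-valued and convex, hence continuous.
Since $c\in Z$, neither value function takes the value $-\infty$. Therefore $\Gamma_P$ and
$\Gamma_R$ are the epigraphs of $V_P$ and $V_R$, which proves the first two claims.
Finally, a closed proper positively homogeneous convex function is the supremum of its
linear minorants~\cite[Corollary~13.2.1]{Ro}. Hence $V_R=V_D$.
\end{proof}

\section{Nonconvex problems and their duality}\label{sec:main}

Our condition is stated block by block, and it does not involve~$q$.

\begin{defn}(Regular dual points)
A feasible point $(u,v)$ of~\eqref{D} is \emph{regular} if the following hold for all~$i$:
\begin{itemize}
\item[(C1)] if $a_i\notin\Sl$, then $\beta_i>0$;
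\item[(C2)] if $z\in\dom g_i$ and $\beta_ig_i(z)=\alpha_i^Tz$, then $z\in\dom\psi_i$ and
$(\psi_i(z)-g_i(z))a_i=0$.
\end{itemize}
\end{defn}

Condition (C2) always holds for lower semicontinuous gauges, and (C1) always holds
under~\eqref{sign}.

\subsection{Strong duality}

We begin with sufficiency, which is a complementary slackness argument.

\begin{prop}\label{suff}
Let $x$ and $(u,v)$ be optimal for \eqref{Rel} and \eqref{D}, with the same objective value.
If $(u,v)$ is regular, then $x$ is optimal for~\eqref{P} and $V_P(q)=V_D(q)$.
\end{prop}

\begin{proof}
Let $\zeta=w^Tq$ be the common value, and write $(\zeta,q)=F_R(x)+r+\sum_is_ia_i$ with
$r\in\Sl$ and $s_i\ge0$. Applying $\Lambda$, we obtain
\[
0=\sum_i\bigl(\beta_ig_i(x_i)-\alpha_i^Tx_i\bigr)+\Lambda(r)+\sum_is_i\beta_i .
\]
Every term is nonnegative, and hence zero. By (C1), $s_i=0$ whenever $a_i\notin\Sl$.
By (C2), $x\in\dom\Psi$ and $F_P(x)=F_R(x)$. Thus $(\zeta,q)\in F_P(x)+\Sl$, and weak
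duality completes the proof.
\end{proof}

For lower semicontinuous gauges satisfying~\eqref{sign}, problems \eqref{P} and \eqref{Rel}
are equivalent and all dual feasible points are regular. In that case, Lemma~\ref{dual} and
Proposition~\ref{suff} reduce to~\cite[Theorem~3]{YY2}.

The converse can fail when \eqref{Rel} has several solutions, only some of which
solve~\eqref{P}. Let us call $q$ a \emph{tie} for $c$ if \eqref{D} has an optimal solution,
$V_D(q)=V_R(q)$, and two different points $x$ are optimal for~\eqref{Rel}.
Generic uniqueness of solutions is a classical subject; see~\cite{AHO} for semidefinite
programs and~\cite{BDL} for the semialgebraic approach. Part~(a) of the next lemma is well
known. In part~(b), one null set serves all right-hand sides. This matters because the
right-hand side at which we use it depends on~$c$.

We use the following facts~\cite[Chapters~2, 6 and~7]{vdD}. A set defined by a first-order
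formula from semialgebraic sets is semialgebraic. A semialgebraic set with empty interior is
null. A semialgebraic set-valued map with nonempty values on a nonempty open set has a
selection that is $C^1$ on some nonempty open subset.

\begin{lem}\label{tie}
\begin{itemize}
\item[(a)] For each fixed $q$, the set of $c$ for which $q$ is a tie is null.
\item[(b)] If all $\psi_i$ are semialgebraic, then the set of $c$ for which some $q$ is a
tie is null.
\end{itemize}
\end{lem}

\begin{proof}
(a) We may assume that \eqref{Rel} is feasible. As a function of $c$, its optimal value is
concave, and finite on~$Z$. Every optimal $x$ is a supergradient of this function. The
function is differentiable almost everywhere on $\inte Z$~\cite[Theorem~25.5]{Ro}, and the
boundary of the convex set $Z$ is null. No tie exists for $c\notin Z$.

(b) Introduce the cone $\mathcal K:=\{(x,y,\sigma)\mid\G(x)\le y,\ \sigma\ge0\}$, the linear
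map $M(x,y,\sigma):=(Ax+By,\,Hx+Ky+\sigma)$, and the vector $\hat c:=(c,d,0)$.
Problem~\eqref{Rel} minimizes $\hat c^Tz$ subject to $Mz=q$ and $z\in\mathcal K$.
The functions $\psi_i^\circ$ and $g_i$ are semialgebraic, and hence so is the set in
question. Suppose that it has an interior point. Then, on a nonempty open set $O$ of costs,
there are $C^1$ maps $w(c)$ and $z(c),z'(c)\in\mathcal K$ such that $w(c)$ is dual feasible
for~$c$,
\begin{equation}\label{sel}
Mz(c)=Mz'(c),\qquad \hat c^Tz(c)=\hat c^Tz'(c)=w(c)^TMz(c),
\end{equation}
and the $x$-part $h(c)$ of $\Delta(c):=z(c)-z'(c)$ is nonzero.

Fix $c\in O$ and let $s:=\hat c-M^Tw(c)=(-\alpha,\beta,v)$. Dual feasibility gives
$s^Tz\ge0$ for all $z\in\mathcal K$, while $s^Tz(c)=0$ by~\eqref{sel}. So the function
$\tilde c\mapsto s^Tz(\tilde c)$ attains its minimum over $O$ at~$c$. Writing $D$ for the
Jacobian, we get $s^TDz(c)=0$. In the same way $s^TDz'(c)=0$. Moreover, $M\Delta=0$ on~$O$,
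so that $M\,D\Delta(c)=0$. Hence
\[
\hat c^TD\Delta(c)=s^TD\Delta(c)+w(c)^TM\,D\Delta(c)=0 .
\]
On the other hand, \eqref{sel} shows that $\hat c^T\Delta(c)=0$ identically on~$O$.
Differentiating this identity gives $h(c)^T+\hat c^TD\Delta(c)=0$. Therefore $h(c)=0$,
which is a contradiction.
\end{proof}

We can now prove the main result.

\begin{thm}(Strong duality)\label{main}
Suppose that Assumption~\ref{cont} holds, and that either all $\psi_i$ are gauges or all
$\psi_i$ are semialgebraic. Then there is a null set $E\subseteq\R^n$ such that, for every
$c\in Z\setminus E$, the following are equivalent:
\begin{itemize}
\item[(i)] $V_P(q)=V_D(q)$ for every $q\in\R^{k+\ell}$;
\item[(ii)] $V_P(q)=V_D(q)$ on a dense subset of the Slater right-hand sides;
\item[(iii)] every feasible point of~\eqref{D} is regular.
\end{itemize}
If all $\psi_i$ are gauges, these are also equivalent to
\begin{itemize}
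\item[(iv)] $V_P(q)=V_D(q)$ at $q=(B_i,K_i)$ for each $i$ with $a_i\notin\Sl$.
\end{itemize}
For such $c$, problem \eqref{P} has an optimal solution whenever it is feasible, and
\eqref{D} has one at every Slater right-hand side. The implications
(iii)$\Rightarrow$(ii)$\Rightarrow$(i) hold for all $c\in\inte Z$ under
Assumption~\ref{cont} alone.
\end{thm}

\begin{proof}
Let $c\in\inte Z$. The existence statements, and the equality $V_R=V_D$, follow from
Lemmas~\ref{dual} and~\ref{closed}. By Proposition~\ref{suff}, (iii) then gives a zero gap
at every Slater right-hand side, and so implies~(ii).

Assume (ii). The function $V_P$ is lower semicontinuous, and the convex function $V_R$ is
continuous relative to $\ri\dom V_R$. Hence $V_P=V_R$ on $\ri\dom V_R$. Let $q\in\dom V_R$
and $q^0\in\ri\dom V_R$. The points $q^t:=(1-t)q+tq^0$, $0<t\le1$, lie in $\ri\dom V_R$, so
\[
V_P(q)\le\liminf_{t\downarrow0}V_P(q^t)=\liminf_{t\downarrow0}V_R(q^t)\le V_R(q),
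\]
where the last step uses convexity. Outside $\dom V_R$, all three values are $+\infty$.
This proves~(i). Clearly (i) implies~(iv).

For the converse, we define $E$ as the union of the boundary of $Z$ and a null set from
Lemma~\ref{tie}. In the semialgebraic case we take the set in part~(b). Otherwise we take
the union of the sets in part~(a) for $q=\bar a_1,\dots,\bar a_m$.
Let $c\in Z\setminus E$, and let $(u,v)$ be dual feasible. We first prove the following
claim.

\smallskip\noindent
\emph{Suppose that $(\zeta,q)\in F_R(x)+\C$, $\Lambda(\zeta,q)=0$, $V_P(q)=V_D(q)$, and $q$
is not a tie. Then $x\in\dom\Psi$ and $(\zeta,q)\in F_P(x)+\Sl$.}

\smallskip\noindent
Indeed, $\zeta=w^Tq\le V_D(q)\le V_R(q)\le\zeta$. So $(u,v)$ is optimal for~\eqref{D}, $x$ is
optimal for~\eqref{Rel}, and $V_P(q)=\zeta$. By Lemma~\ref{closed}, problem \eqref{P} has an
optimal solution $x'$, which is then also optimal for~\eqref{Rel}. Since $q$ is not a tie,
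$x'=x$. This proves the claim.

Now assume (iv), and suppose that $\beta_i=0$ for some $i$ with $a_i\notin\Sl$. The claim
applies to $x=0$ and $(\zeta,q)=a_i$. It yields $a_i\in\Sl$, a contradiction. Hence (C1)
holds. If all $\psi_i$ are gauges, then (C2) is automatic, and we have shown that (iv)
implies~(iii).

It remains to derive (C2) from (i) in the semialgebraic case; (C1) holds by the previous
paragraph. Let $z\in\dom g_i$ satisfy $\beta_ig_i(z)=\alpha_i^Tz$. Let $x$ have the block
$x_i=z$ and all other blocks zero, and put $(\zeta,q):=F_R(x)$. Then $\Lambda(\zeta,q)=0$
by~\eqref{Lam}, and $q$ is not a tie by the choice of~$E$. The claim gives
$z\in\dom\psi_i$ and
\[
-(\psi_i(z)-g_i(z))a_i=F_R(x)-F_P(x)\in\Sl .
\]
Suppose that this vector is nonzero. Then $-a_i\in\Sl\setminus\{0\}$, and therefore
$a_i\notin\Sl$ and $\beta_i=\Lambda(a_i)\le0$. This contradicts (C1), and (C2) follows.
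\end{proof}

For $c\in Z\setminus E$, a single irregular dual point thus produces a gap on a nonempty
relatively open set of Slater right-hand sides. The gap is finite at those right-hand sides
where \eqref{P} is feasible. The first example has a finite gap, and it shows that $E$ must
in general contain interior points of~$Z$.

\begin{exm}\label{ex}
For $\delta>0$, consider
\[
\min\ c_1x_1+c_2x_2+\delta|x_1|+|x_2|\quad\mathrm{s.t.}\quad x_1=b,\quad -|x_1|-|x_2|\le p .
\]
The dual constraints are $|u-c_1|\le\delta-v$, $|c_2|\le1-v$ and $v\ge0$. Hence
$Z=\{c\mid|c_2|\le1\}$, and an irregular point exists if and only if
$|c_2|\le\max\{0,1-\delta\}$. With $\rho:=\max\{0,-p-|b|\}$, we have for $c\in Z$
\[
V_P=c_1b+\delta|b|+(1-|c_2|)\rho,\qquad
V_D=c_1b+\delta|b|+\min\{\delta,1-|c_2|\}\rho .
\]
A gap occurs at some right-hand side if and only if $|c_2|<1-\delta$. So (i) and (iii)
differ exactly when $|c_2|=\max\{0,1-\delta\}$.
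\end{exm}

\begin{exm}
Condition (iii) takes a simple form for the usual choices of~$\psi_i$.
\begin{itemize}
\item[(a)] For gauges, it says that the dual constraints together with $\beta_i=0$ are
infeasible for each $i$ with $a_i\notin\Sl$. These are at most $m$ convex systems, and they
are polyhedral for absolute value programs.
\item[(b)] Let $\psi_i=\|\cdot\|_r$ with rational $r\in(0,1)$, and let $a_i\ne0$. Then
$\psi_i^\circ=\|\cdot\|_\infty$ and $g_i=\|\cdot\|_1$, and $\psi_i(z)=g_i(z)$ if and only if
$z$ has at most one nonzero entry. So (C2) says that at most one entry of $\alpha_i$ has
absolute value~$\beta_i$. If all blocks are of this type, (iii) is decided by $O(n^2)$
linear programs.
\item[(c)] Let $\psi_i$ be the Schatten $r$-quasi-norm of a matrix block, with $r$ and $a_i$
as in~(b). Then $g_i$ is the nuclear norm, which agrees with $\psi_i$ exactly on matrices of
rank at most one. So (C2) says that at most one singular value of $\alpha_i$, counted with
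multiplicity, equals~$\beta_i$. Noncrossing conditions of this type are used as sufficient
conditions in~\cite{CDRS}. Here the condition is also necessary for almost every cost.
\end{itemize}
\end{exm}

\subsection{Primal recovery}

The subgradients of $\psi_i^\circ$ at $\alpha_i$ are the vectors $\bar x_i$ with
$g_i(\bar x_i)\le1$ and $\alpha_i^T\bar x_i=\psi_i^\circ(\alpha_i)$. By a
\emph{Karush-Kuhn-Tucker (KKT) point} of~\eqref{D} we mean a feasible $(u,v)$, together with
such vectors $\bar x_i$ and a multiplier $\lambda\in\R^m_+$, for which
$x_i^*:=\lambda_i\bar x_i$ satisfies
\begin{gather*}
Ax^*+B\lambda=b,\qquad \sigma:=p-Hx^*-K\lambda\ge0,\\
v^T\sigma=0,\qquad \lambda_i(\beta_i-\psi_i^\circ(\alpha_i))=0,\quad i=1,\dots,m .
\end{gather*}
The formula for $x^*$ comes from~\cite[Theorem~6]{YY2}. There it is justified for convex
problems whose gauges vanish only at the origin, provided that $g_i(\bar x_i)=1$ whenever
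$\lambda_i\neq0$. Part~(a) below removes the last two requirements and replaces convexity by
regularity.

\begin{thm}(Primal recovery)
Let $q$ be arbitrary, and let $x^*$ be obtained from a KKT point of~\eqref{D}.
\begin{itemize}
\item[(a)] If $(u,v)$ is regular, then $x^*$ is optimal for~\eqref{P} and $V_P(q)=V_D(q)$.
\item[(b)] Suppose that Assumption~\ref{cont} holds, all $\psi_i$ are semialgebraic, and
$c\notin E$. If $V_P(q)=V_D(q)$, then $x^*$ is the unique optimal solution of~\eqref{P},
whether or not $(u,v)$ is regular.
\end{itemize}
\end{thm}

\begin{proof}
We have $\G(x^*)\le\lambda$, so $(x^*,\lambda)$ is feasible for~\eqref{Rel}. Moreover,
\[
c^Tx^*+d^T\lambda-w^Tq=\sum_i\lambda_i(\beta_i-\alpha_i^T\bar x_i)+v^T\sigma=0 .
\]
Hence $x^*$ and $(u,v)$ are optimal for \eqref{Rel} and \eqref{D} with the same value, and
(a) follows from Proposition~\ref{suff}. In~(b), problem \eqref{P} has an optimal solution by
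Lemma~\ref{closed}. Every such solution is optimal for~\eqref{Rel}, and it equals $x^*$
because $q$ is not a tie.
\end{proof}

\section{Duality for all cost vectors}\label{sec:all}

Condition~\eqref{sign} does not depend on $c$ or~$q$. In this section, all $\psi_i=g_i$ are
lower semicontinuous gauges, and we look for the weakest condition of this kind that gives
strong duality. We write $F:=F_P=F_R$. The set $N_i:=\{z\mid g_i(z)=g_i(-z)=0\}$ is a
subspace, and by subadditivity $g_i$ is invariant under translation by its elements.

\begin{asm}\label{def}
\begin{itemize}
\item[(a)] There is $(u,v)$ with $v>0$ and $d-B^Tu+K^Tv>0$.
\item[(b)] If $h_i\in N_i$ for all $i$ and $\bar Ah=0$, then $h=0$.
\end{itemize}
\end{asm}

Part~(a) corresponds to the definiteness assumption of~\cite{WK}. It follows
from~\eqref{sign} when all $a_i$ are nonzero. Part~(b) only excludes redundant free
variables, and it always holds for norms.

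\subsection{A rank condition}

Under Assumption~\ref{def}, all $a_i$ are nonzero. We put two indices in the same
\emph{class} if their vectors $a_i$ are positive multiples of each other. For a class $J$,
fix $a_J=(d_J,\bar a_J)$ such that $a_i=t_ia_J$ with $t_i>0$ for $i\in J$.

\begin{defn}(Critical and rigid classes)
A class $J$ is \emph{critical} if $a_J\notin\Sl+\cone\{a_i\mid i\notin J\}$. A critical
class is \emph{rigid} if $(h,\eta)=(0,0)$ is the only solution in $\R^n\times\R$ of
\begin{equation}\label{ker}
\bar Ah+\eta\,\bar a_J=0,\qquad h_i\in N_i\quad(i\notin J).
\end{equation}
\end{defn}

For norms, rigidity of a critical class means that $\bar a_J$ and the columns of $\bar A$
belonging to the blocks in $J$ are linearly independent. It does not depend on which norms
are used.

\begin{lem}\label{cls}
Suppose that Assumption~\ref{def} holds. Then $\C=\Sl+\cone\{a_J\mid J\text{ critical}\}$.
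Moreover, for each critical class $J$ there is $(u,v)$ with $v>0$, $\beta_i=0$ for $i\in J$,
and $\beta_i>0$ for $i\notin J$.
\end{lem}

\begin{proof}
The functional $\Lambda^0$ of the pair in Assumption~\ref{def}(a) is positive on
$\C\setminus\{0\}$. So the polyhedral cone $\C$ is pointed, and it is generated by its
extreme rays. An extreme ray not contained in $\Sl$ is spanned by some~$a_J$. In any
representation $a_J=r+\sum_{i\notin J}s_ia_i$ with $r\in\Sl$ and $s_i\ge0$, all terms would
lie on this ray. This forces $s_i=0$ and $a_J\in\Sl$, which is impossible. Hence $J$ is
critical, and the first claim follows.

Let $J$ be critical. By Farkas' lemma, some linear functional $\Lambda^1$ is negative at
$a_J$ and nonnegative on $\Sl$ and at all $a_i$ with $i\notin J$. For a suitable $t>0$, the
functional $\Lambda^1+t\Lambda^0$ vanishes at~$a_J$. It is positive on $\Sl\setminus\{0\}$
and at all $a_i$ with $i\notin J$. Scaled to take the value $1$ at $(1,0,0)$, it is the
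functional $\Lambda$ of the required pair.
\end{proof}

The sufficiency proof below moves a solution of the relaxation along a kernel direction. This
idea is familiar from quadratic programming; compare the rounding directions of~\cite{WK}.
Necessity comes from Theorem~\ref{main}.

\begin{thm}(Strong duality for all costs)\label{all}
Suppose that all $\psi_i$ are gauges and that Assumptions~\ref{cont} and~\ref{def} hold.
Then the following are equivalent:
\begin{itemize}
\item[(i)] no class is rigid;
\item[(ii)] $V_P(q)=V_R(q)$ for all $c\in Z$ and all $q$;
\item[(iii)] for all $c\in Z$ and all Slater right-hand sides $q$, problem \eqref{D} has an
optimal solution and $V_P(q)=V_D(q)$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (i). Let $c\in Z$ and $(\zeta,q)\in F(x)+\C$. By Lemma~\ref{cls},
\[
(\zeta,q)=F(x)+r+\sum_{I\text{ critical}}s_Ia_I,\qquad r\in\Sl,\quad s_I\ge0 .
\]
Take a critical class $J$ with $s_J>0$ and a nonzero solution $(h,\eta)$ of~\eqref{ker}.
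Changing its sign if necessary, we have $\kappa:=c^Th+\eta d_J\le0$. For $i\in J$ we have
$a_i\notin\Sl$, so $g_i$ is real-valued. Put
\[
\varphi(x):=\sum_{i\in J}t_ig_i(x_i),\qquad
\theta(\tau):=\varphi(x+\tau h)-\varphi(x)-\tau\eta .
\]
The function $\theta$ is convex and continuous on $\R$, and $\theta(0)=0$.
From~\eqref{ker} we get $F(x+\tau h)=F(x)+\theta(\tau)a_J+(\tau\kappa,0)$, and hence
\begin{equation}\label{move}
(\zeta+\tau\kappa,q)=F(x+\tau h)+r+(s_J-\theta(\tau))a_J+\sum_{I\ne J}s_Ia_I .
\end{equation}

We claim that $\theta(\tau)=s_J$ for some $\tau$ with $\tau\kappa\le0$. First let
$\kappa<0$. If $\theta<s_J$ on $[0,\infty)$, then \eqref{move} gives $V_R(q)=-\infty$,
contrary to $c\in Z$. So the claim holds with $\tau>0$. Next let $\kappa=0$. A nonconstant
convex function on $\R$ is unbounded above, so it suffices to exclude $\theta\equiv0$.
In that case $\varphi(x)+\tau\eta=\varphi(x+\tau h)\ge0$ for all $\tau$, so $\eta=0$.
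Dividing by $|\tau|$ and letting $\tau\to\pm\infty$ gives $\varphi(\pm h)=0$. Then
$h_i\in N_i$ for all $i$, and $h=0$ by Assumption~\ref{def}(b). This contradicts the choice
of $(h,\eta)$, and the claim is proved.

For this $\tau$, equation \eqref{move} eliminates $s_J$, keeps the other coefficients, and
does not increase~$\zeta$. After at most $m$ such steps we reach a feasible point
of~\eqref{P} with value at most~$\zeta$. This proves~(ii), and (ii) implies (iii) by
Lemma~\ref{dual}.

Finally, suppose that $J$ is rigid. Let $Z_J$ be the convex set of all $c$ for which
\eqref{D} has a feasible point with $\beta_i=0$ for $i\in J$. We show that $Z_J$ has an
interior point. Otherwise, $h^Tc$ is constant on $Z_J$ for some $h\ne0$. By
Lemma~\ref{cls}, there is a nonempty relatively open subset $W$ of the hyperplane
$\{w\mid\bar a_J^Tw=d_J\}$ on which $v>0$ and $\beta_i>0$ for all $i\notin J$. For $w\in W$
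and any vectors $\gamma_i$ with $g_i^\circ(\gamma_i)\le1$, we have
\[
\bar A^Tw-(\beta_1\gamma_1,\dots,\beta_m\gamma_m)\in Z_J .
\]
Varying $\gamma_i$ for $i\notin J$ shows that $h_i^T\gamma_i=0$ for all these $\gamma_i$.
Thus $g_i(\pm h_i)=g_i^{\circ\circ}(\pm h_i)=0$, that is, $h_i\in N_i$. Varying $w$ with all
$\gamma_i=0$ shows that $\bar Ah$ is a multiple of~$\bar a_J$. This contradicts rigidity.
Hence $Z_J$ has positive measure, and we can choose $c\in Z_J\setminus E$. For this cost,
(C1) fails at some dual feasible point. By Theorem~\ref{main}, there is a gap at a Slater
right-hand side, so (iii) fails.
\end{proof}

Under~\eqref{sign} there is no critical class at all. A class with
$\sum_{i\in J}n_i\ge k+\ell$ is never rigid, and no condition is placed on noncritical
classes. In Example~\ref{ex}, the only critical class is $\{1\}$, $\{1,2\}$ or $\{2\}$,
according as $\delta<1$, $\delta=1$ or $\delta>1$. It is rigid only for $\delta<1$, in
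agreement with the values computed there.

\subsection{Computational complexity}

Given rational data and bases of the subspaces $N_i$, condition~(i) of Theorem~\ref{all} is
checked by one linear program and one rank computation per class. For absolute value
programs, condition~(iii) of Theorem~\ref{main} can also be checked in polynomial time.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test can cover the exceptional costs in
Theorem~\ref{main}, or dispense with Assumption~\ref{def} in Theorem~\ref{all}. Related
hardness results for absolute value programs are found in~\cite{HH,Ma}.

\begin{prop}
Let $n_i=1$ and $\psi_i=|\cdot|$ for all $i$, and let $B=0$. It is NP-hard to decide whether
$V_P(q)=V_D(q)$ for all $c\in Z$ and all Slater right-hand sides~$q$. It is also NP-hard to
decide whether $V_P=V_D$ for the single cost $c=0$, even under Assumption~\ref{def}.
\end{prop}

\begin{proof}
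Take a graph with at least one edge and an integer $\mu\ge1$. Deciding whether it has a cut
with at least $\mu$ edges is NP-complete~\cite{GJS}. We use variables $x_j$ for the
vertices, $z_e$ for the edges $e=ij$, and one more variable~$t$. Let $d=0$, and impose
\[
z_e-x_i+x_j=b_e,\qquad |x_j|-|t|\le p_j,\qquad (2\mu-1)|t|-\sum_e|z_e|\le p_0 .
\]
Every $q$ is a Slater right-hand side: in~\eqref{Rel}, first take the $y$-variable of $t$
large, and then those of the~$z_e$. The dual constraints $\beta\ge0$ and $v\ge0$ force
$v_0=0$ and then $v=0$. So $\beta=0$ and $c=A^Tu$ at every dual feasible point. The
objective function of~\eqref{P} then equals $b^Tu$ on the feasible set. Hence, for $c\in Z$,
the gap is zero if and only if \eqref{P} is feasible.

Suppose that a sign vector $\chi$ defines a cut with at least $\mu$ edges. For $\tau>0$, put
$x=\tau\chi$, $t=\tau+\|p\|_\infty$ and $z_e=b_e+x_i-x_j$. The left-hand side of the last
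constraint is at most $(2\mu-1)\|p\|_\infty+\|b\|_1-\tau$. Taking $\tau$ large, we see that
\eqref{P} is feasible for every~$q$.

Suppose that there is no such cut, and take $b=0$, $p_j=0$ for all vertices, and $p_0=-1$.
The convex function $\sum_{e=ij}|x_i-x_j|$ attains its maximum over the cube
$\|x\|_\infty\le|t|$ at a vertex of the cube. Thus $\sum_e|z_e|\le2(\mu-1)|t|$, and
\eqref{P} is infeasible. This proves the first statement.

For the second, add a variable $s$ and the constraint
$\|x\|_1+\|z\|_1+|t|+|s|-2s\le p_*$. It can always be met by taking $s$ large, both
in~\eqref{P} and in~\eqref{Rel}. A large multiplier for it verifies Assumption~\ref{def}.
For $c=0$ we have $V_D\equiv0$, so the gap is again zero exactly when \eqref{P} is feasible.
\end{proof}

\section{Conclusion}\label{sec:con}

We extended the strong duality theorem of~\cite{YY2} to nonconvex PHO problems, under a
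condition that is also necessary for almost every cost vector. For gauges, we reduced the
question to $m$ right-hand sides, and we obtained a rank criterion for all costs at once.
Two questions remain. We do not know whether semialgebraicity can be dropped from
Theorem~\ref{main} when some $\psi_i$ is nonconvex. Also, our necessity statements count an
infeasible primal problem with a finite dual value as a gap, and we have not characterized a
zero gap on the feasible right-hand sides alone.

\end{document}
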